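# Betti numbers of the solution manifold in the nonlinear constrained random least-square problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution manifold of $M\approx\alpha N$, $0<\alpha<1$, independent isotropic Gaussian polynomial equations on the sphere in $\mathbb R^N$. We find the exact exponential growth rate of its mean Betti numbers, summed over any macroscopic window of degrees, and of its mean number of components. The formula is explicit. It holds for every fixed nonlinear polynomial covariance and every noise level, except for homogeneous equations with zero noise. As the noise grows, the peak of the rate leaves the middle dimension and later reaches the connected components, at two explicit thresholds. The same rates hold with high probability in two cases: when all terms have degree at least three and an explicit inequality is satisfied, and for homogeneous equations of degree above $10^6$ at every such $\alpha$ and every positive noise.

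## 1 Introduction

This paper describes the set of zero-loss points of the least-square function
$$H(x)=\tfrac12|P(x)-a|^2,\qquad x\in S^{N-1}\subset\mathbb R^N .$$
Here $a\in\mathbb R^M$ is a given vector, and the components of $P$ are
$$P_k(x)=N^{-1/2}\sum_{j=1}^d\sqrt{f_j}\,(G_{k,j},x^{\otimes j}),\qquad k=1,\dots,M. \tag{1}$$
The tensors $G_{k,j}$ have independent standard Gaussian entries, $f_j\ge0$, and $\sum_jf_j=1$. Writing $\langle\cdot\rangle$ for expectation and $f(q)=\sum_jf_jq^j$, we have $\langle P_k(x)P_l(x')\rangle=\delta_{kl}f((x,x'))/N$. We let $M/N\to\alpha\in(0,1)$ and $|a|^2\to\alpha\sigma^2$, and call $\sigma$ the noise level. Almost surely the solution set
$$\mathcal Z=\{x\in S^{N-1}:P(x)=a\}$$
is empty or a closed orientable manifold of dimension $n=N-M-1$.

The case $f(q)=q$ is, after rescaling, the problem of Fyodorov and Tublin [1]. There $\mathcal Z$ is a round sphere, which disappears at their compatibility threshold $\alpha_c=1/(1+\sigma^2)$. They also set up the nonlinear problem, following [2], and proposed to study its landscape. It has since become a model of confluent tissues [3] and of overparametrized optimization [4].

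In the compatible phase the bottom of the landscape is a manifold, so counting minima does not describe it. We ask:

**i.** How many components and independent cycles does $\mathcal Z$ have on average, and in which dimensions?

**ii.** When does the average describe a typical system?

Kent-Dobias [5] raised the question of the topology of $\mathcal Z$. He analyzed its mean Euler characteristic and proposed five topological phases, while noting that this invariant does not determine the structure. For centred systems, Bürgisser [6] computed the mean Euler characteristic exactly. Subag [7] proved concentration of the volume for systems without constant and linear terms.

Betti numbers are harder to find, because they are not integrals of local quantities. In fixed dimension and large degree, Gayet and Welschinger [8] bounded them from above by Morse theory, and from below by the barrier method of Nazarov and Sodin [9]. The constants in the two bounds are far apart; see also [10]. A fixed number of quadrics was treated in [11]. We know of no determination of the higher Betti numbers when $M$ is proportional to $N$.

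We assume that $f$ is nonlinear and exclude homogeneous equations with $\sigma=0$. We then obtain:

- **i)** the growth rate of the mean Betti numbers in every macroscopic window of degrees (Theorem 1);
- **ii)** the same rate with high probability, in an explicit region when all degrees are at least three, and everywhere for homogeneous degree above $10^6$ (Theorem 2);
- **iii)** the location of the dominant homology, and a region where $\mathcal Z$ is an unknotted sphere (Propositions 3 and 4).

The proof shows that Betti numbers have the same growth rate as the number of *folds*. These are the singular points that appear when the equations are slightly varied, and they can be counted by the Kac–Rice method with random matrices [12].

For the upper bound we deform the ensemble into a trivial one, along a path on which folds are never more abundant than at the start. For the lower bound we vary the radius of the sphere over a very short interval. Well-conditioned folds cannot cancel over such an interval, an idea familiar from persistent homology [13]. Moreover, the radius has no critical points of index much above half the dimension. This is a real, random counterpart of the Andreotti–Frankel theorem [14], and it forces the surviving cycles to lie in $\mathcal Z$ itself.

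Typical values come from a second moment, as in the work of Subag and Subag–Zeitouni on spin glasses [15]. We weight each fold by its inverse Jacobian, a form of planting [16], which removes the random determinants from that moment.

## 2 Summary and discussion of the main results

Throughout, $f$ is fixed and has degree $d\ge2$. Put
$$\beta=1-\alpha,\quad s=\alpha\sigma^2,\quad \nu=f'(1),\quad \mu=f''(1),\quad D=\mu+\nu-\nu^2 .$$
Thus $\nu$ and $D$ are the mean and variance of the degree under the weights $f_j$. We have $0\le D\le\mu$, and $D=0$ exactly for homogeneous equations. The statements of this section assume
$$\sigma>0\quad\text{or}\quad D>0. \tag{2}$$

Let $\Phi$ be the distribution function of the semicircle law on $[-2,2]$, and let
$$\Omega(y)=\tfrac12+\int\log|y-\lambda|\,d\Phi(\lambda).$$
This even function equals $y^2/4$ on $[-2,2]$. For $y\ge2$ it is concave, with $\Omega'(y)=(y-\sqrt{y^2-4})/2$. Define
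$$\Sigma(y)=\Theta+\beta\Omega(y)-\mathcal C(y),\qquad \Theta=\frac\alpha2\log\frac\nu\alpha+\frac\beta2\log\frac{\mu}{\beta\nu}, \tag{3}$$
where
$$\mathcal C(y)=\min\Big\{\tfrac12\big[s+\gamma^2-\alpha\log(1-m^2)\big]:\ \nu\sqrt s\,m+\sqrt D\,\gamma=y\sqrt{\beta\mu}\Big\}. \tag{4}$$
The minimum is over $|m|<1$ and $\gamma\in\mathbb R$, and is $+\infty$ if the constraint cannot be met. Under (2), $\Sigma$ is even, is finite and continuous on an open interval, and equals $-\infty$ outside it. For $f=q^p$,
$$\Sigma(y)=\frac\alpha2\log\frac p\alpha+\frac\beta2\log\frac{p-1}\beta-\frac s2+\beta\Omega(y)+\frac\alpha2\log\Big(1-\frac{(p-1)\beta y^2}{ps}\Big).$$

Let $b_i$ denote Betti numbers over any fixed field. For closed $I\subset[0,1]$ set
$$B_I=\sum_{i:\ i/n\in I}b_i(\mathcal Z),\qquad \Sigma_I=\max\{\Sigma(y):\Phi(y)\in I\}.$$
A *window* is a closed interval in $[0,1]$ of positive length, or the set $\{0\}$. Thus $B_{\{0\}}$ counts components and $B_{[0,1]}$ is the total Betti number. "With high probability" means with probability tending to one as $N\to\infty$.

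**Theorem 1.** *For every window $I$,*
$$\lim_{N\to\infty}\frac1N\log\big(1+\langle B_I\rangle\big)=\max(\Sigma_I,0).$$
*If $\Sigma_I<0$, then with high probability $b_i(\mathcal Z)\le b_i(S^n)$ for all $i$ with $i/n\in I$.*

**Theorem 2.** *Let $I$ be a window, and let $p$ be the lowest degree present in $f$. Then*
$$\frac1N\log(1+B_I)\to\max(\Sigma_I,0)\quad\text{in probability}$$
*in each of the following cases:*

*(a) $p\ge3$, and $\Sigma_I$ is attained at a point $y$ with $\mathcal C(y)<\frac12\log(p-1)$;*

*(b) $f=q^p$ with $p>10^6$, for all $\alpha\in(0,1)$ and $\sigma>0$.*

By conditioning on $a$, the statements in probability also hold when $a$ has independent $\mathcal N(0,\sigma^2/N)$ entries, as in [1].

To locate the dominant homology, put
$$\sigma_1^2=\frac{2\mu-D}{\nu^2},\qquad \sigma_2^2=\sigma_1^2+\frac{\beta\nu^2\sigma_1^4}{\alpha\mu}.$$

**Proposition 3.** *The maximum of $\Sigma$ is located as follows.*

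1. *If $\sigma\le\sigma_1$, it is attained only at $y=0$ and equals $\Theta-s/2$.*
2. *If $\sigma_1<\sigma\le\sigma_2$, it is attained only at $y=\pm2\sqrt{(\sigma^2-\sigma_1^2)/(\sigma_2^2-\sigma_1^2)}$ and equals*
$$\Theta-\frac s2+\frac\alpha2\Big(\frac{\sigma^2}{\sigma_1^2}-1-\log\frac{\sigma^2}{\sigma_1^2}\Big).$$
3. *If $\sigma>\sigma_2$, it is attained only where $|y|\ge2$.*

So, as long as the rate is positive, the mean homology sits in the middle dimension at weak noise. At $\sigma_1$, which does not depend on $\alpha$, it splits into two Poincaré dual peaks. Only from $\sigma_2$ on do the components achieve the full exponential rate.

For example, take $f=q^3$, $\alpha=\frac12$ and $\sigma=1$. Theorem 2(a) applies, and the typical total Betti number has rate $\frac14(\log24-1)\approx0.5445$. For $f=q^p$ and $\sigma\le\sigma_2$, the maximizer satisfies
$$2\mathcal C\le4-2\alpha+\alpha\log(2/\alpha)<\log61.$$
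Hence for $p\ge62$ the first two regimes describe typical systems at every $\alpha$.

The Euler characteristic misses these transitions. Its mean in [5] depends only on $f(1)$ and $f'(1)$, whereas (3) also involves $f''(1)$. For $f=q^p$, components are interpreted in [5] as outnumbering holes above a shattering value $\sigma_{\rm sh}$. But
$$\sigma_{\rm sh}^2=\frac{p-1}{p\alpha}(1+\sqrt\beta)^2<\frac{2(p-1)}{p\alpha}(1+\beta)=\sigma_2^2 .$$
For $p\ge62$ and $\sigma_{\rm sh}<\sigma<\sigma_2$, higher cycles therefore still outnumber components exponentially, with high probability.

The sphere suggested in [5] for weakly nonlinear equations does occur.

**Proposition 4.** *Suppose that $\max_y\Sigma(y)<0$ at every noise level in $[0,\sigma]$. For $\sigma=0$ this means $\Theta<0$. Then with high probability $\mathcal Z$ is isotopic in $S^{N-1}$ to a great $n$-sphere.*

As a check on (3), let $f\to q$ at fixed degree and fixed $\sigma>0$. Then $\max\Sigma\to\frac\beta2\big(1+\log\frac s\beta-\frac s\beta\big)$. This is negative except at $\alpha=1/(1+\sigma^2)$, the threshold of [1], where the sphere shrinks to a point.

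### 2.1 Conclusions and perspectives

Theorem 1 refines the mean Euler characteristic to the whole exponential profile of the homology. Three questions are left open.

- Apart from $b_0$, our lower bounds concern windows of degrees rather than single Betti numbers.
- For homogeneous equations with $\sigma=0$ we prove only the upper bound, since changing the radius then changes nothing.
- Outside Theorem 2, in particular for equations with quadratic terms, (3) gives only an upper bound on typical values. The instabilities found in [5] suggest that replica symmetry breaking is needed in part of that region.

## 3 Derivation of the main results

Below, $c$ and $C$ are positive constants independent of $N$. We write $n'=n+1=N-M$ and $a=|a|e$ with $|e|=1$. The index of a symmetric matrix is its number of negative eigenvalues. We use three standard tools.

**The Kac–Rice formula** [17]. Let $X$ be a smooth section of a Euclidean vector bundle whose rank equals the dimension of its Riemannian base. Suppose that $X$ is an affine function of finitely many Gaussian variables, and that each $X(z)$ has a density $\varphi_z$. Then almost surely all zeros are nondegenerate, and for every measurable weight $w\ge0$,
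$$\Big\langle\sum_{X(z)=0}w(z,X)\Big\rangle=\int\varphi_z(0)\,\big\langle|\det\nabla X(z)|\,w(z,X)\ \big|\ X(z)=0\big\rangle\,dz .$$
In this finite-dimensional setting these facts follow from Sard's theorem and the coarea formula.

**GOE estimates.** Let $W$ be an $n'\times n'$ GOE matrix with limiting spectrum $[-2,2]$.

- (G1) For each $\varepsilon>0$, $\ \mathbb P\big(\sup_y|\operatorname{ind}(W-y)/n'-\Phi(y)|>\varepsilon\big)\le e^{-cN^2}$ for large $N$ [18].
- (G2) Uniformly in $y\in\mathbb R$, $\ \langle\det(W-y)^2\rangle^{1/2}\le e^{n'(\Omega(y)-1/2+o(1))}$.
- (G3) If $y_N\to y$, then $\frac1{n'}\log|\det(W-y_N)|\to\Omega(y)-\frac12$ and $\|W\|\to2$ in probability. With high probability no eigenvalue lies within $N^{-2}$ of $y_N$.

Estimate (G2) follows from the semicircle law and Gaussian concentration for $\sum_i\log(|\lambda_i-y|+\varepsilon)$. For (G3) one also uses that the mean eigenvalue density is bounded.

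**Milnor's bound** [19]. The total Betti number of $\mathcal Z$ is at most $d(2d-1)^{N-1}$.

### 3.1 The average number of folds

Consider a family of systems on the sphere,
$$V_\theta=\sum_{l\ge1}c_l(\theta)P^{[l]}-c_0(\theta)e,\qquad\theta\in[\theta_-,\theta_+].$$
The $P^{[l]}$ are finitely many independent homogeneous systems of the form (1). The $c_l$ are smooth, with $c_0\ge0$ and $\sum_{l\ge1}c_l^2=1$. Each $V_\theta$ has its own parameters $\nu,\mu,D$ and $s=c_0^2$, its own function $\Sigma^\theta$, and its own zero set $\mathcal Z_\theta$.

A *fold* is a triple $(\theta,x,u)$, with $u\in S^{M-1}$, such that
$$V_\theta(x)=0,\qquad u^T\nabla V_\theta(x)=0, \tag{5}$$
where $\nabla$ is the derivative along the sphere. To a fold we attach:

- the $(M-1)\times(N-1)$ matrix $J$ obtained by projecting $\nabla V_\theta(x)$ onto $u^\perp$;
- the restriction $Q$ to $\ker J$ of the spherical Hessian of $(u,V_\theta)$;
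- the velocity $v=(u,\partial_\theta V_\theta(x))$.

Block elimination shows that the absolute Jacobian of (5) is
$$\mathcal J=|v|\det(JJ^T)\,|\det Q|.$$

Almost surely $\mathcal J\ne0$ at every fold, and no fold lies over $\theta_\pm$. Then $Y=\{(\theta,x):V_\theta(x)=0\}$ is an $n'$-dimensional cobordism between $\mathcal Z_{\theta_-}$ and $\mathcal Z_{\theta_+}$. The function $\theta$ on $Y$ is Morse. Its critical points are the folds, and its Hessian there is $-Q/v$.

Let $F_j$ count folds with $\operatorname{ind}Q=j$. Both signs of $u$ are counted, so $F_j$ bounds the number of critical points of index $j$ for both $\theta$ and $-\theta$. The Morse inequalities give $\dim H_j(Y,\mathcal Z_{\theta_\pm})\le F_j$. The exact sequences of the two pairs then yield
$$|b_i(\mathcal Z_{\theta_+})-b_i(\mathcal Z_{\theta_-})|\le F_i+F_{i+1}. \tag{6}$$

**Lemma 1.** *For a fixed family and $j/n\to\iota$,*
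$$\limsup_{N\to\infty}\frac1N\log\langle F_j\rangle\le\max_\theta\Sigma^\theta_{\{\iota\}}.$$
*A family with $s\equiv0$ may end at the linear ensemble, provided $D/\mu$ has a limit there. At that endpoint we set $\Sigma=-\infty$.*

*Proof.* Fix $(\theta,x,u)$ and rotate $x$ to a coordinate vector. Three groups of variables then involve different coefficients in (1), and so are independent: the values and radial derivatives, the tangential first derivatives, and the tangential second Euclidean derivatives.

Condition on (5). The matrix $J$ has independent $\mathcal N(0,\nu/N)$ entries. The radial derivative of $(u,V_\theta)$ is
$$r=\nu\sqrt s\,m+\sqrt D\,\gamma,\qquad m=(u,e),\quad\gamma\sim\mathcal N(0,1/N).$$
The spherical Hessian is the Euclidean one minus $r$ times the identity. Hence
$$Q=\sqrt{\mu n'/N}\,(W-y),\qquad y=\frac{r}{\sqrt{\mu n'/N}}, \tag{7}$$
with $W$ independent of $J$, $r$ and $v$. Using $\langle\det JJ^T\rangle=(\nu/N)^{M-1}(N-1)!/n'!$, we obtain
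$$\langle F_j\rangle=\int K_\theta\,\big\langle|v|\,|\det(W-y)|\,\mathbf 1\{\operatorname{ind}(W-y)=j\}\big\rangle\,d\theta. \tag{8}$$
Here $u$ is now uniform, so that $m$ has density proportional to $(1-m^2)^{(M-3)/2}$, and
$$K_\theta=|S^{N-1}||S^{M-1}|\Big(\frac N{2\pi}\Big)^{\frac M2}e^{-\frac{Ns}2}\Big(\frac N{2\pi\nu}\Big)^{\frac{N-1}2}\Big(\frac\nu N\Big)^{M-1}\frac{(N-1)!}{n'!}\Big(\frac{\mu n'}N\Big)^{\frac{n'}2}.$$
By Stirling's formula, $K_\theta^{1/N}\to e^{\Theta-s/2+\beta/2}$ uniformly in $\theta$.

Given $m$ and $\gamma$, the mean of $|v|$ is at most $C(1+|\gamma|)$. Apply the Cauchy–Schwarz inequality to the average over $W$. By (G1) and (G2), the region $|\Phi(y)-\iota|>\varepsilon$ contributes at most $e^{CN-cN^2}$. On the remaining region use (G2) and Laplace's bound in $(m,\gamma)$. The resulting exponent is upper semicontinuous in $(\theta,m,\gamma)$, with compact superlevel sets. Letting $\varepsilon\to0$ proves the claim. ∎

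The same compactness shows that $\Sigma^\theta_{\{\iota\}}$ is upper semicontinuous in $\theta$.

### 3.2 The upper bound by deformation of the ensemble

Put $\tilde b_i=\max(b_i(\mathcal Z)-b_i(S^n),0)$. We prove that $i/n\to\iota$ implies
$$\limsup_{N\to\infty}\frac1N\log\langle\tilde b_i\rangle\le\Sigma_{\{\iota\}}. \tag{9}$$
By passing to subsequences and using Markov's inequality, this gives the upper bounds in Theorems 1 and 2 and the last assertion of Theorem 1. By Poincaré duality we may assume $\iota\le\frac12$.

**Terminal ensembles.** The mean of $\tilde b_i$ is negligible in three cases.

*(E1) Large $s$.* Dudley's bound and Gaussian concentration give $\mathbb P(\max|P|>C+t)\le e^{-Nt^2/2}$. With Milnor's bound, $\langle b_i\rangle$ decays at an exponential rate that tends to infinity with $s$.

*(E2) $f=q$ and $a=0$.* Here $\tilde b_i=0$.

*(E3) $f=q^p$ with $p\ge2$, $a=0$ and $\iota<\frac12$.* Use the loss $H$ as a Morse function off $\mathcal Z$. Then $\tilde b_i$ is at most the number of its critical points of index $i+1$ with $H>0$. Such points are the zeros of
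$$(h,x,u)\mapsto\big(P(x)-hu,\ u^T\nabla P(x)\big),\qquad h>0,$$
and are almost surely nondegenerate.

In the Kac–Rice formula, the density times the volumes of the spheres is at most $e^{CN-Nh^2/2}$. The conditional $L^2$ norm of the Jacobian is at most $(C+Ch)^{2N}$. On $\ker J$ the Hessian of $H$ is $hQ$, with $Q$ as in (7) and $r=ph>0$. Its index is therefore at least $\operatorname{ind}W$. Now (G1) gives $\langle\tilde b_i\rangle\le e^{CN-cN^2}$.

Inequality (6) also holds for $\tilde b_i$. By Lemma 1, it suffices to join our ensemble to a terminal one by finitely many families along which $\Sigma_{\{\iota\}}$ never exceeds its initial value. Upper semicontinuity absorbs the difference between $|a|^2$ and its limit $s$.

**Step 1: change the noise.** Use the family $P-\theta e$. With $E=\sqrt s\,m$, the number $\Sigma_{\{\iota\}}$ is the maximum of
$$\Theta+\beta\Omega(y)-\frac{s+\gamma^2}2+\frac\alpha2\log\Big(1-\frac{E^2}s\Big),\qquad y=\frac{\nu E+\sqrt D\gamma}{\sqrt{\beta\mu}}\in\Phi^{-1}(\iota),$$
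where $0/0=0$. The set $\Phi^{-1}(\iota)$ is a point, or the half-line $y\le-2$, on which $\Omega$ is concave. Since $E^2/s$ is convex, the expression is jointly concave in $(s,E,\gamma)$.

Thus $\Sigma_{\{\iota\}}$ is concave in $s$, and on at least one side of the initial $s$ it never exceeds its initial value. If this holds to the right, we reach (E1). That is always so for $\iota=\frac12$, where the value is $\Theta-s/2$. Otherwise $\iota<\frac12$, and we move to $s=0$. If $D=0$, we have then reached (E3).

**Step 2: reduce the variance of the degree.** For $s=0$ and $D>0$ we have $\mathcal C(y)=\beta\mu y^2/(2D)$. Since $D\le\mu$, the function $\Sigma$ decreases in $|y|$. Therefore
$$\Sigma_{\{\iota\}}=\frac\alpha2\log\frac\nu\alpha+\frac\beta2\log\frac\mu{\beta\nu}+\beta y^2\Big(\frac14-\frac\mu{2D}\Big), \tag{10}$$
where $y\in[-2,0)$ is fixed by $\Phi(y)=\iota$. As $\mu=\nu(\nu-1)+D$, this increases with $D$ at fixed $\nu$.

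Write $\nu=j+w$ with $j$ an integer and $0\le w<1$. Among distributions on the integers with mean $\nu$, the one given by
$$\tilde f=(1-w)q^j+wq^{j+1}$$
has the least variance. Let $\tilde P$ be an independent system with covariance $\tilde f$. Along $P\cos\theta+\tilde P\sin\theta$, $0\le\theta\le\pi/2$, the mean $\nu$ is constant and $D$ does not increase. So (10) does not increase. If $w=0$, we have reached (E3).

**Step 3: remove one of the two degrees.** Vary $w$, using a trigonometric combination of two homogeneous systems. Now
$$\nu=j+w,\qquad\frac\mu\nu=j\Big(2-\frac{j+1}{j+w}\Big),\qquad\frac\mu D=\frac{j(j-1)}w+\frac{j(j+1)}{1-w}.$$
The first two functions are concave in $w$ and the third is convex. Hence (10) is concave in $w$. We can therefore move to $w=0$ or to $w=1$ without exceeding its current value. The endpoint is (E2) or (E3), and (9) follows. ∎

*Proof of Proposition 4.* First lower the noise to zero. Then interpolate to an independent linear system, through the covariances $(1-w)f+wq$. On this second family $\max\Sigma=\Theta$, which decreases because $\nu$ and $\mu/\nu$ do. Also $D/\mu$ has a limit as $w\to1$. By Lemma 1, with high probability neither family has a fold. Their zero sets then form the required isotopy. ∎

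### 3.3 The lower bound by variation of the radius

Assume $\Sigma_I>0$. By (2) and continuity, a maximizer can be approximated by points $y\notin\{0,\pm2\}$ in the interior of $\Phi^{-1}(I)$. Fix such a point with $\Sigma(y)>0$. Reflecting $I$ by Poincaré duality if necessary, we assume $y<0$.

Let $(m,\gamma)$ attain the minimum in (4). Put $r_0=\nu|a|m+\sqrt D\gamma$, which tends to $y\sqrt{\beta\mu}<0$. Fix a small $\varepsilon>0$ and an integer $K\ge1$, and let $\delta=e^{-\sqrt N}$. We use the family
$$V_\theta(x)=P(e^\theta x)-a,\qquad\theta_-<\theta_+\text{ chosen from }\{0,\delta,\dots,K\delta\}. \tag{11}$$
After multiplication by a scalar $1+O(\delta)$ it has the form of Section 3.1. Its velocity is the radial derivative, $v=r$.

The dilation multiplies each of the $O(N^{d+1})$ coefficients $G$ by $1+O(\delta)$. The density ratio of the two laws is thus $1+o(1)$ on $\{|G|^2\le N^{d+3}\}$. The complement of this set has probability at most $e^{-N^2}$ under either law. Hence the laws of $\mathcal Z_\theta$ and $\mathcal Z$ are $o(1)$-close in total variation, and Milnor's bound gives
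$$\langle B_I(\mathcal Z_\theta)\rangle\le2\langle B_I\rangle+o(1). \tag{12}$$

Put
$$\ell=\alpha\log\nu-\alpha-\beta\log\beta+\tfrac\beta2\log(\beta\mu)+\beta\big(\Omega(y)-\tfrac12\big).$$
Call a fold of (11) *good* if it satisfies the following conditions.

1. $x_1>1/N$ and $|(u,e)-m|\le\delta$. If $D>0$, also $|r-r_0|\le\delta$.
2. $|G|^2\le N^{d+3}$, and all singular values of $J$ and $Q$ are at least $N^{-3}$.
3. $\mathcal J\ge e^{N(\ell-\varepsilon)}$.
4. $\operatorname{ind}Q=0$ if $y<-2$, and $|\operatorname{ind}Q/n-\Phi(y)|\le\varepsilon$ otherwise.

When $D=0$, Euler's identity gives $r=\nu(u,a)=r_0+O(\delta)$. So $r<-c$ at every good fold. Each good fold therefore corresponds to a different critical point of $\theta$, of Morse index $\operatorname{ind}Q$. Let $\mathcal N$ be the number of good folds.

**Lemma 2.** *Distinct good folds satisfy $1-(x,x')^2\ge N^{-C}$. Moreover,*
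$$\mathcal N\le B_I(\mathcal Z_{\theta_-})+B_I(\mathcal Z_{\theta_+})+\mathcal N',$$
*where $\mathcal N'$ is a nonnegative integer with $\langle\mathcal N'\rangle\to0$.*

*Proof.* View $Y$ as the part of $\{\xi\in\mathbb R^N:P(\xi)=a\}$ lying between two spheres, with $\theta=\log|\xi|$. At a good fold $\xi$, the Euclidean derivative of $P$ has the block form
$$e^{-\theta}\begin{pmatrix}r&0\\ *&J\end{pmatrix}.$$
By condition 2, the derivatives of $P$ up to order three are at most $N^C$ on $\{|\xi|\le2\}$. The displayed matrix thus has least singular value at least $N^{-C}$.

By the implicit function theorem, within an inverse-polynomial distance of $\xi$ the variety is a graph over its tangent space, with three polynomially bounded derivatives. The Hessian $-Q/r$ has no eigenvalue smaller than $cN^{-3}$ in modulus. Hence, for a radius $\varrho=N^{-C_1}$,
$$|\nabla_Y\theta(\xi')|\ge N^{-4}|\xi'-\xi|\qquad\text{whenever }\xi'\in Y,\ |\xi'-\xi|\le\varrho .$$
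This ball contains no other critical point. Together with $x_1,x_1'>1/N$, that proves the first claim.

A gradient trajectory joining $\xi$ to another critical point must pass from distance $\varrho/2$ to distance $\varrho$. In doing so it changes $\theta$ by at least $N^{-4}\varrho^2/4$. This exceeds $K\delta$, so no such trajectory exists in $Y$. The same holds after a small perturbation of the metric that makes the flow Morse–Smale.

Every good fold therefore spans a direct summand, with zero differential, of the Morse complex of $(Y,\mathcal Z_{\theta_-})$ [19]. If $\mathcal N_j$ counts good folds of index $j$, the exact sequences give
$$\mathcal N_j\le\dim H_j(Y,\mathcal Z_{\theta_-})\le b_{j-1}(\mathcal Z_{\theta_-})+b_j(\mathcal Z_{\theta_+})+\dim H_j(Y,\mathcal Z_{\theta_+}).$$

Sum over the indices allowed by condition 4. For small $\varepsilon$, all Betti numbers that appear belong to the window $I$ (with $b_{-1}=0$), and $j<(\frac12-\varepsilon)n'$. The last terms sum to at most the number $\mathcal N'$ of critical points of $\theta$ with index above $(\frac12+\varepsilon)n'$.

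By (7), the Hessian of $\theta$ at any fold is the identity minus a scalar multiple of $W$. Its index is at most $\max(\operatorname{ind}W,\operatorname{ind}(-W))$. The computation leading to (8), with (G1) and (G2), now gives $\langle\mathcal N'\rangle\le e^{CN-cN^2}$. ∎

To count good folds, introduce
$$L=\sum_{\text{good folds}}\mathcal J^{-1},\qquad\text{so that}\qquad\mathcal N\ge e^{N(\ell-\varepsilon)}L. \tag{13}$$
For $z=(\theta,x,u)$ let $X_z=(V_\theta(x),u^T\nabla V_\theta(x),r)$, omitting $r$ if $D=0$. Let $\Lambda$ be the integral of the density of $X_z$ at $(0,0,r)$, over all $z$ and $r$ satisfying condition 1.

Given such a value of $X_z$, conditions 2–4 hold with probability $1-o(1)$, uniformly. For $Q$ this follows from (G1) and (G3). For $J$, the least singular value stays bounded below because $\alpha<1$, and $\det JJ^T$ is a constant times a product of independent chi-square variables. The weight in (13) cancels the Kac–Rice Jacobian. Stirling's formula, applied as in (8), therefore gives
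$$\langle L\rangle=(1+o(1))\Lambda,\qquad\Lambda=e^{N(\Sigma(y)-\ell)+o(N)}. \tag{14}$$

Lemma 2 and (12)–(14) imply $\langle B_I\rangle\ge e^{N(\Sigma(y)-2\varepsilon)}$ for large $N$. Letting $\varepsilon\to0$ and then $\Sigma(y)\to\Sigma_I$ completes the proof of Theorem 1. ∎

### 3.4 Typical values

We now prove the lower bound in Theorem 2. We may assume $\Sigma_I>0$. In case (a), choose the point $y$ of Section 3.3 so that $2\mathcal C(y)<\log(p-1)$. In case (b), choose it with $y^2<4\log(p-1)$; Appendix 4.2 shows that this is possible. We claim that
$$\langle L^2\rangle\le(1+o(1))\Lambda^2. \tag{15}$$

The diagonal terms contribute at most $e^{-N(\ell-\varepsilon)}\langle L\rangle$. This is $o(\Lambda^2)$ when $\varepsilon<\Sigma(y)$.

For two distinct good folds put $q=(x,x')$ and $t=(u,u')$. By Lemma 2, we need only consider $1-q^2\ge N^{-C}$. In the two-point Kac–Rice formula both Jacobians cancel. After dropping conditions 2–4, only the joint density of $(X_z,X_{z'})$ remains.

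**Nondegeneracy.** A binary form of degree at least three can have arbitrary values and tangential derivatives at two non-proportional points. If $D>0$, a second degree also allows arbitrary radial derivatives. So, for one equation, the covariance of these data in the plane of $x,x'$ is positive definite. Its entries are trigonometric polynomials in the angle, and its least eigenvalue is thus at least $c(1-q^2)^C/N$.

Given the two values of $P$, the covariance of the in-plane derivatives occurring in $(X_z,X_{z'})$ is affine in $t$. It obeys the same lower bound at $t=\pm1$, hence for all $t$. The derivatives normal to the plane form $N-2$ further independent pairs, each with correlation $tf'(q)/\nu$.

The full inverse covariance is therefore polynomially bounded. Since $\delta$ is smaller than every power of $N$, we may set $\theta=\theta'=0$, $(u,e)=(u',e)=m$ and $r=r'=r_0$ in all densities, at the cost of a factor $1+o(1)$. Then
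$$t=m^2+\eta\tau,\qquad\eta=1-m^2,$$
where $\tau$ is the overlap of two independent uniform points of $S^{M-2}$.

**The density ratio.** Let $S$ be the least squared norm of a coefficient vector $G/\sqrt N$ that gives $X_z$ its prescribed value. Thus $S=|a|^2+\gamma^2$. Let $S_2$ be the corresponding minimum for the pair. The joint density divided by the product of its marginals is
$$\mathcal R=g(q,t)\,\big(1-f(q)^2\big)^{-\frac M2}\Big(1-\frac{t^2f'(q)^2}{\nu^2}\Big)^{-\frac{N-2}2}e^{N(2S-S_2)/2}. \tag{16}$$
Here $g$ is the determinant factor from the in-plane derivatives. It is independent of $N$, continuous for $|q|<1$, and at most $C(1-q^2)^{-C}$. Also $g(0,t)=1$, because $f(0)=f'(0)=f''(0)=0$.

Put
$$k=p-1,\qquad\rho=|q|^p,\qquad\lambda=\frac{2\rho}{1+\rho}.$$
The one-point minimizer has the form $\phi=(w_j\otimes x^{\otimes j})_{j\ge p}$. Hence the two minimizers satisfy $(\phi,\phi')\le\rho S$. Any vector meeting both sets of constraints has scalar product $2S$ with $\phi+\phi'$. By the Cauchy–Schwarz inequality,
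$$2S-S_2\le\lambda S. \tag{17}$$

The cap $x_1>1/N$ has measure tending to $\frac12$. So for (15) it suffices to show that $(\mathcal R-1)_+\mathbf 1\{1-q^2\ge N^{-C}\}$ has vanishing mean under the overlap density
$$\mathrm{const}\cdot(1-q^2)^{(N-3)/2}(1-\tau^2)^{(M-4)/2}.$$

For $|q|\le q_0$, with $q_0$ a small constant, we have $\mathcal R\le g\,e^{CN|q|^3}$. This region contributes $o(1)$, by dominated convergence in the variable $\sqrt Nq$.

For $|q|>q_0$ use $|f(q)|\le\rho$ and $|f'(q)|\le\nu|q|^k$. The integrand is then at most $N^Ce^{N\Delta/2}$, where
$$\Delta=\log\frac{1-q^2}{1-q^{2k}t^2}+\alpha\log\frac{1-\tau^2}{1-\rho^2}+2S-S_2 \tag{18}$$
is evaluated with $(M-4)/N$ in place of $\alpha$ and $|a|^2$ in place of $s$.

In the next lemma, $\alpha\in(0,1)$, $s$, $m$ and $\gamma$ are arbitrary, with $\gamma=0$ if $D=0$. The number $y$ is defined by the constraint in (4), $\mathcal C$ is the expression being minimized there, and $\Sigma$ is given by (3).

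**Lemma 3.** *For $0<|q|<1$ and $|\tau|<1$:*

*(a) $\Delta\le\lambda(2\mathcal C-\log k)$.*

*(b) If $f=q^p$, $k\ge10^6$ and $y^2\le4\log k$, then $\Delta\le-2\lambda\Sigma$.*

The proof is in Appendix 4.2. In either case of Theorem 2, the lemma gives $\Delta\le-c$ on $|q|>q_0$ for large $N$. This proves (15). Chebyshev's inequality now shows that $L/\Lambda\to1$ in probability.

By (13) and Lemma 2, with high probability
$$B_I(\mathcal Z_{\theta_-})+B_I(\mathcal Z_{\theta_+})\ge2e^{N(\Sigma(y)-2\varepsilon)}$$
for all pairs of levels in $\{0,\delta,\dots,K\delta\}$ simultaneously. At most one of these $K+1$ levels can then have $B_I<e^{N(\Sigma(y)-2\varepsilon)}$. Their laws agree up to $o(1)$ in total variation, so
$$\limsup_{N\to\infty}\mathbb P\big(B_I<e^{N(\Sigma(y)-2\varepsilon)}\big)\le\frac1{K+1}.$$
Since $K$ is arbitrary, Theorem 2 follows. ∎

## 4 Appendices

### 4.1 To section 2

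We prove Proposition 3. Replace $\Omega(y)$ in (3) by $y^2/4$. This is an upper bound, with equality exactly on $[-2,2]$. We must then maximize
$$\Theta-\frac s2+\frac{(\nu\sqrt s\,m+\sqrt D\gamma)^2}{4\mu}-\frac{\gamma^2}2+\frac\alpha2\log(1-m^2).$$
This is strictly concave in $\gamma$. Eliminating $\gamma$ leaves
$$\Theta-\frac s2+\frac\alpha2\Big[\frac{\sigma^2}{\sigma_1^2}m^2+\log(1-m^2)\Big],\qquad\text{with}\qquad y^2=\frac{4\sigma^2m^2}{\sigma_2^2-\sigma_1^2}.$$
The only local maxima have $m^2=(1-\sigma_1^2/\sigma^2)_+$. For $\sigma\le\sigma_2$ they satisfy $|y|\le2$, which proves parts 1 and 2. For $\sigma>\sigma_2$ there is no local maximum with $|y|<2$, which proves part 3. ∎

### 4.2 To section 3.4

Write $|q|=e^{-\omega}$ and
$$A=1-q^{2k},\qquad Z=\frac A{1-q^2}=e^{-(k-1)\omega}\frac{\sinh k\omega}{\sinh\omega},\qquad T=1-\lambda=\tanh\frac{p\omega}2 .$$
Note that $\rho^2\le1-A\le\rho\le\lambda$.

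**Proof of Lemma 3(a).** Convexity of the square gives $1-t^2\ge\eta(1-\tau^2)$. Therefore $1-q^{2k}t^2=A+(1-A)(1-t^2)$ is at least $A$, and also at least
$$(1-\tau^2)\big(A+(1-A)\eta\big)\ge(1-\tau^2)\eta^{1-A}\ge(1-\tau^2)\eta^\lambda .$$
Take the geometric mean of these two bounds with weights $\beta$ and $\alpha$. With $1-\rho^2\ge A$ and (17), we get
$$\Delta\le-\log Z+2\lambda\mathcal C. \tag{19}$$
Since $\coth$ is convex on $(0,\infty)$,
$$\log\frac{\sinh k\omega}{\sinh\omega}=\int_\omega^{k\omega}\coth w\,dw\ge\frac{(k-1)\omega}T .$$
Hence $\log Z\ge\lambda\log(\sinh k\omega/\sinh\omega)\ge\lambda\log k$. ∎

**Proof of Lemma 3(b).** Here $S=s$ and $\beta y^2=psm^2/k$. Jensen's inequality gives $2\Theta\le\log(2k+1)$, and also $2\Omega(y)\le1+\log y^2$ for $|y|\ge2$.

*The range $\rho\le\frac13$.* We have
$$2\mathcal C+2\Sigma=2\Theta+2\beta\Omega(y)\le\log\big((2k+1)\cdot4e\log k\big)\le\tfrac32\log k .$$
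By (19) it suffices to prove $\log Z\ge\frac32\lambda\log k$.

If $p\omega\le k^{1/4}/3$, then $Z\ge1/(3\omega)\ge k^{3/4}$. This is enough, because $\lambda\le\frac12$. Otherwise,
$$\tfrac32\lambda\log k\le3q^2e^{-k^{1/4}/6}\log k\le\tfrac12q^2\le\log(1+q^2)\le\log Z .$$

*The range $\rho\ge\frac13$.* We first improve (17). Suppose $q>0$. Consider the derivatives of $(u,P)$ at $x$ and of $(u',P)$ at $x'$, each taken along the great circle towards the other point.

Differentiate the covariance $\cos^p$ and condition on $P(x)=P(x')=a$. The two derivatives then have common mean
$$h=\frac{\sqrt s\,m\,p\,q^k\sqrt{1-q^2}}{1+\rho}.$$
Their variances are $v_1/N$ and their covariance is $tv_2/N$, where
$$v_1\pm v_2=p(1\mp\rho)\pm pkq^{p-2}(1-q^2)-\frac{p^2q^{2k}(1-q^2)}{1\pm\rho}=\frac{2pq^k(\sinh k\omega\pm k\sinh\omega)}{1\pm\rho}.$$

Since $1\le\sinh k\omega/(k\sinh\omega)\le\cosh p\omega$, the number
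$$R=\frac{\sinh k\omega-k\sinh\omega}{\sinh k\omega+k\sinh\omega}$$
lies in $[0,T^2]$. Thus $(v_1-v_2)/(v_1+v_2)=R/T\le1$, and $v_2\ge0$. Both derivatives are constrained to vanish, so
$$2S-S_2=\lambda s-\frac{2h^2}{v_1+tv_2}\le\lambda s-\frac{\lambda\beta y^2}2(1-R)\le\lambda s-\frac{\lambda\beta y^2}2(1-T^2). \tag{20}$$

The last bound also holds for $q<0$. For even $p$, replace $x'$ by $-x'$. For odd $p$, the constraints on the values alone give $S_2\ge2s$, while the right side of (20) is nonnegative.

Insert (20) into (18), and use $\Omega(y)\le y^2/4$. Then $\Delta+2\lambda\Sigma+\log(1-q^{2k}t^2)$ is at most
$$\beta\log\Big[(1-q^2)\Big(\frac k\beta\Big)^\lambda e^{\lambda T^2y^2/2}\Big]+\alpha\log\Big[\frac{1-q^2}{1-\rho^2}(1-\tau^2)\Big(\frac{p\eta}\alpha\Big)^\lambda\Big].$$
By concavity of the logarithm and $\alpha^T,\beta^T\le1$,
$$e^{\Delta+2\lambda\Sigma}\le\frac{(1-q^2)k^\lambda e^{\lambda T^2y^2/2}+\frac{1-q^2}{1-\rho^2}\,p^\lambda(1-\tau^2)\eta^\lambda}{A+(1-A)(1-t^2)}. \tag{21}$$

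We next show that
$$(1-\tau^2)\eta^\lambda\le1-t^2+T^2. \tag{22}$$
This is clear for $\eta=1$. For $\eta<1$ put $w=1-\tau$. Then
$$(1-\tau^2)\eta^\lambda-(1-t^2)=2(\eta^\lambda-\eta)w-(\eta^\lambda-\eta^2)w^2\le\frac{\eta\,(\eta^{-T/2}-\eta^{T/2})^2}{1-\eta^{1+T}}.$$
By convexity of $\sinh$ on $[0,\infty)$, the numerator is at most $T^2(1-\eta)^2$. The denominator is at least $1-\eta$. This proves (22).

The inequality of arithmetic and geometric means gives
$$k(1-q^2)\le\frac A\rho,\qquad\frac{p(1-q^2)}{1-\rho^2}\le\frac1\rho .$$
Since $\lambda T\le\frac14$, we also have $\lambda T^2y^2/2\le\frac T2\log k$. Finally, $T\le A$ and $1+T\le\rho^{-2}$. The right side of (21) is therefore at most
$$\frac{k^{-T/2}}\rho\cdot\frac{A(1+T)+1-t^2}{A+\rho^2(1-t^2)}\le k^{-T/2}\rho^{-3}.$$
For $T\le\frac12$ we have $\log(1/\rho)=\log\frac{1+T}{1-T}\le2T\log3$. As $k>3^{12}$, the last bound is at most one. ∎

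**The location of the maximizer in Theorem 2(b).** Let $y$ attain $\Sigma_I>0$. Either $|y|\le2$, or $y$ is a stationary point of $\Sigma$. In the second case,
$$\frac{\alpha m^2}{1-m^2}=\beta y\,\Omega'(y)\le2\beta .$$
Hence $m^2\le2\beta$ and $y^2\le2ps/k$. Positivity of $\Sigma(y)$ gives $s<\log(2k+1)+1+\log y^2$. For $k\ge10^6$ these two inequalities force $y^2<4\log k$, as required. ∎
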